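# Log-Optimal Gaze: One-Step Look-Ahead Is Near-Optimal for Visual Search Under Gaussian Noise and Bounded Detectability

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how much an active observer can gain by planning its fixations ahead. A single stationary target lies in one of $n$ cells. Each fixation has unit cost and returns independent Gaussian responses, whose detectability $d'$ depends arbitrarily on the cell and on the sensor state. We analyze a one-step rule that draws the next fixation from the distribution maximizing the posterior expectation of the *logarithm* of the target's mean squared detectability. For every prior, its expected search time is within a factor $O(S(1+\log\log\log 16\Delta))$ of that of the best adaptive procedure obeying the same per-cell false alarm bounds. Here $S=\max(1,\max d'^2)$, and $\Delta$ is the largest number of sensor states that see one cell. For priors without large atoms, a similar guarantee holds for accuracy under a search cost constraint. In contrast, even when $S=\Delta=1$, the classical "ideal searcher" can lose a factor $n^{1/2-o(1)}$, and entropy-based rules can lose a factor of order $\sqrt{\log n}$. Finally, if the Unique Games Conjecture holds and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, then no polynomial-time searcher has a constant ratio on all instances with $S=1$.

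**Keywords** Visual search · Active vision · Attention · Ideal observer · Computational complexity of vision

## 1 Introduction

An active vision system must decide where to look (Bajcsy 1988; Aloimonos et al. 1988), and making that decision is itself costly. Exact sensor planning for object search is NP-hard (Ye and Tsotsos 2001). When the detector is noisy, the problem becomes a partially observable control problem whose state is a distribution over the scene. Models of human search, like most robotic systems, therefore choose each fixation by looking one step ahead.

The best known rule of this kind is the *ideal searcher* of Najemnik and Geisler (2005), which maximizes the probability of localizing the target after the next fixation. Entropy limit minimization (Najemnik and Geisler 2009) and greedy information maximization are close relatives. Longer horizons have been examined numerically and experimentally (Butko and Movellan 2010; Ahmad and Yu 2013; Hoppe and Rothkopf 2019).

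Andreopoulos and Tsotsos (2013) give conditions under which a purposive observer localizes objects from polynomially many noisy samples. In their Sect. 5.1 they turn to the ideal observer, and note that the findings of Najemnik and Geisler cast doubt on the value of computing more than one step ahead. A polynomial sample bound cannot settle this matter, because it makes no comparison with the best strategy for the scene at hand. We ask whether some one-step rule is close to the best strategy for every prior and every pattern of visibility.

Existing theory answers neighbouring questions.

- When a fixation reveals a visible target with certainty, search is the min-sum set cover problem, and the greedy rule has ratio 4 (Feige et al. 2004).
- With noise, Chernoff (1959) and Naghshvar and Javidi (2013) give policies whose optimality is asymptotic.
- Non-asymptotic guarantees are available for general noisy hypothesis testing (Golovin et al. 2010; Chen et al. 2017; Gan et al. 2021). These cover a wider class of problems than ours, but their factors are at least logarithmic in the number of hypotheses.

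We are not aware of a sublogarithmic guarantee for noisy search with arbitrary visibility.

We prove that in the Gaussian response model of Najemnik and Geisler, with bounded $d'$, planning ahead can save at most a triply logarithmic factor. This factor depends only on the overlap between fields of view, and not on the size of the scene. The rule that achieves it differs from entropy limit minimization by a logarithm and by the use of randomization. We also show that the three customary rules have no such guarantee and that, under standard complexity assumptions, no efficient planner achieves an absolute constant.

The optimization problem behind the rule is old. It defines the log-optimal portfolio of Kelly (1956), and inequality (2) below is the basis of that portfolio's competitive optimality (Bell and Cover 1980). Under the name of proportional fairness, the same allocation was shown by Im et al. (2018) to be constant-competitive for weighted completion time in scheduling with unknown job sizes. That is the closest antecedent of our work. In their setting the weights are fixed and known. In search, the weights are posterior probabilities that change with every observation, and a competitor can exploit these changes. The doubling argument in Sect. A.4 is standard for minimum latency problems (see Im et al. 2016).

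Section 2 outlines the argument. Section 3 defines the model and states the guarantees. Section 4 proves the hardness result. Sections 5 and 6 contain a discussion and conclusions. Appendix A proves the guarantees, and Appendix B treats the customary rules.

## 2 Overview

Call the sum of the values $d'^2$ that a cell has received its *exposure*. The target is found once its exposure is large enough. The observer does not know which cell holds the target, so it must divide its time among all of them.

A linear rule maximizes the expected exposure of the target. It can therefore be captured by an improbable region that is easy to see but slow to resolve. The logarithmic rule has a different property: for *any* competing allocation, most of the posterior mass receives at least a constant fraction of the rate that the competitor would give it.

A competitor is adaptive, however, and need not use a single allocation. We follow the target through three regimes.

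1. **Parallel inspection.** While the target's posterior is very small, an adaptive competitor has little ability to single it out. We prove that the initial log-optimal allocation already gives it exposure at a sufficient rate.
2. **Selection of groups.** Over a range of $O(\log\log\Delta)$ units of exposure, a competitor may profit from finding sensor states that see several promising cells at once. We run the competitor on the same noise as the searcher, and show that the searcher can double the target's exposure in time comparable to the competitor's total time. There are $O(\log\log\log\Delta)$ doublings.
3. **Focal attention.** Eventually the target's posterior is large enough to attract fixations by itself. Its rate then grows exponentially with its exposure, until it is within a constant factor of the best rate that the sensor allows.

Only the second regime costs more than a constant factor. In Sect. 4 we encode a hard ordering problem in that regime.

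## 3 Problem Formalization

### 3.1 Cells, Sensor States and Responses

All logarithms are natural.

**Definition 1 (Search Instance)** An instance consists of cells $1,\dots,n$, a positive prior $p$ for the target cell $\theta$, a finite set of sensor states, and a *visibility* $s_{ai}=d'^2_{ai}\ge0$ for each state $a$ and cell $i$. We assume that $\sigma_i=\max_a s_{ai}>0$ for all $i$, and we put
$$S=\max(1,\max_i\sigma_i),\qquad \Delta=\max_i|\{a:s_{ai}>0\}|,\qquad K=1+\log\log\log(16\Delta).$$

A state may specify viewpoint, gaze direction and zoom. Occlusion and foveation are expressed through $s$, on which we impose no geometric condition.

**Assumption 1 (Response Assumption)** A fixation in state $a$ costs one unit. It returns for each cell $i$ a Gaussian variable of variance $s_{ai}$, with mean $s_{ai}/2$ if $i=\theta$ and mean $-s_{ai}/2$ otherwise. The noise is independent across cells and fixations.

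These variables are the log-likelihood ratios of the template responses of Najemnik and Geisler. We write $P_i$ for the law when $\theta=i$, $P_0$ for the law in an empty scene, and $P=\sum_ip_iP_i$. A *policy* chooses each state from past responses and independent random seeds. If it chooses $a_1,a_2,\dots$, the *exposure* of cell $i$ at time $t$ is $\tau_i(t)=\sum_{u\le t}s_{a_ui}$.

It is convenient to draw all the noise in advance. Give each cell an independent Brownian motion $X_i(y)$, $y\geq 0$, called its *tape*. The drift is $+1/2$ for the target and $-1/2$ for every other cell. Observing the values $X_i(\tau_i(t))$ is equivalent to Assumption 1. The likelihood ratio of $P_i$ to $P_0$ at time $t$ is
$$L_i(t)=\exp X_i(\tau_i(t)).$$
Let $\mathcal G_i(y)$ be the $\sigma$-field generated by tape $i$ on $[0,y]$, all the other tapes, and all random seeds.

**Lemma 1** On $\mathcal G_i(y)$ we have $dP_i/dP_0=e^{X_i(y)}$, and hence
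$$P_i(F)\le\sqrt{e^yP_0(F)}\qquad\text{for }F\in\mathcal G_i(y).\tag{1}$$
Suppose that a policy runs for a fixed number of steps and gives cell $i$ exposure $\tau_i$. Then $\min(\tau_i,y)$ is $\mathcal G_i(y)$-measurable. So is $F\cap\{\tau_i\le y\}$, for every event $F$ determined by the run.

*Proof* The density is the Cameron–Martin formula. Its second moment under $P_0$ is $e^y$, so (1) follows from the Cauchy–Schwarz inequality. Using only $\mathcal G_i(y)$, we can simulate the run until it either ends or asks for tape $i$ beyond $y$. ∎

**Definition 2 (Search Procedure)** Fix false alarm bounds $\alpha_i\in(0,1/2]$, and let $h_i=\log(1/\alpha_i)$. A *procedure* is a policy that may also flag cells after each fixation. It is *admissible* if $P_0(i\text{ is ever flagged})\le\alpha_i$ for every $i$. Its search time $T$ is the first time at which $\theta$ is flagged. We let OPT be the infimum of $\mathbb ET$ over all admissible procedures, with no restriction on their computation.

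The *likelihood criterion* flags $i$ as soon as $L_i(t)\ge1/\alpha_i$. By the maximal inequality for nonnegative martingales, it flags a given non-target cell $i$ with probability at most $\alpha_i$, whether or not the scene is empty. Thus it is admissible under any policy. An observer who stops at the first flag errs with probability at most $\sum_i\alpha_i$.

### 3.2 The Log-Optimal Searcher

**Definition 3 (Log-Optimal Searcher)** At time $t$, let $\pi(t)$ be the distribution on the unflagged cells that is proportional to $p_iL_i(t)$. Choose a distribution $x$ on sensor states that maximizes
$$\sum_i\pi_i(t)\log\Big(\sum_ax_as_{ai}\Big),$$
and draw the next fixation from $x$. Flag cells by the likelihood criterion.

Write $r_i(t)=\sum_ax_as_{ai}$ for the resulting rates. Differentiating the objective from the maximizer towards a pure state gives
$$\sum_i\pi_i(t)\frac{s_{ai}}{r_i(t)}\le1\qquad\text{for every state }a.\tag{2}$$
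The objective is concave and can be maximized by standard methods (see Cover 1984). Our proofs use only (2). Replacing its right side by 2 affects only the constants, so an approximate maximizer suffices.

### 3.3 The Search Guarantees

**Theorem 1 (Near-Optimal Expected Search Time)** There is an absolute constant $C$ with the following property. Under Assumption 1, for every instance and all false alarm bounds $\alpha_i\le1/2$, the log-optimal searcher satisfies
$$\mathbb ET\le C\,S\,K\cdot\mathrm{OPT}.$$

*Proof* See Appendix A. ∎

The next theorem concerns the objective for which the ideal searcher was designed. Here the competitor knows that the target is present and is subject to no false alarm constraint.

**Theorem 2 (Near-Optimal Accuracy Under a Cost Constraint)** For each $\gamma\in(0,1/10]$ there is a constant $C_\gamma$ with the following property. Let Assumption 1 hold, and let $\max_ip_i\le\gamma^{10}$. Suppose that some policy names the target correctly with probability $\beta$ after $B\geq1$ fixations. Run the log-optimal searcher with $\alpha_i=\gamma p_i$. With probability at least $\beta-8\gamma$, it flags the target within $C_\gamma SKB$ fixations and flags no other cell.

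*Proof* See Appendix A. ∎

The searcher is not told $B$, so one rule serves every cost constraint. For comparison, consider the three customary rules, each used with the same posterior $\pi(t)$ and the likelihood criterion:

- The *ideal searcher* maximizes the probability that the posterior mode after the next fixation is correct.
- *Entropy limit minimization* maximizes $\sum_i\pi_i(t)s_{ai}$.
- *Information maximization* maximizes the mutual information between $\theta$ and the next response.

**Theorem 3 (Inefficiency of the Customary Rules)** There are instances with $S=\Delta=1$, $\alpha_i=1/(100n)$ and $n\to\infty$ on which the ideal searcher has $\mathbb ET\ge n^{1/2-o(1)}\,\mathrm{OPT}$. There are also such instances on which the other two rules have $\mathbb ET=\Omega(\sqrt{\log n})\,\mathrm{OPT}$.

*Proof* See Appendix B. ∎

On all these instances, Theorem 1 gives the log-optimal searcher a constant ratio.

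The constructions below use two elementary facts about Gaussian random walks. First, when $S=1$, the target's exposure at the time the likelihood criterion flags it has mean $O(h_\theta)$. Indeed, this exposure exceeds the last $y$ with $X_\theta(y)\le h_\theta$ by at most 1. Second, define a *visit* to a cell as fixating it with visibility 1 until the sum of its responses during the visit becomes negative. A visit to a non-target has mean length $O(1)$. A visit to the target continues forever with a positive, absolute probability.

## 4 On the Limits of Efficient Planning

We now show that the factor $K$ cannot be removed by efficient planning, under a standard conjecture.

We use the following result of Guruswami et al. (2011). An *ordering instance* is a list of $k$-tuples of distinct variables. Its *value* is the largest fraction of the tuples that one linear order of the variables puts in increasing order. Under the Unique Games Conjecture (Khot 2002), for all fixed $k\ge2$ and $\eta>0$, it is NP-hard to distinguish value at least $1-\eta$ from value at most $1/k!+\eta$.

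**Theorem 4 (No Constant Ratio)** Assume the Unique Games Conjecture, and fix an integer $R\geq 1$. Consider search instances with uniform prior, $S=1$ and $\alpha_i=1/(100n)$, given together with a polynomially bounded budget $B$. It is NP-hard under randomized reductions to distinguish the following cases.

- *Yes:* $\mathrm{OPT}\le C_0B$, where $C_0$ is an absolute constant.
- *No:* within $RB$ fixations, no admissible procedure flags the target, and no policy names it, with probability greater than $1/10$.

A polynomial-time searcher with a constant ratio would distinguish these cases by simulation when $R$ is large. Under the conjecture, no such searcher exists unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

*Proof* Choose $k$ so that $3(3200R)^k/k!\le1/50$, and let $\eta=1/k!$. Let $M$ be a multiple of 32 that is sufficiently large in terms of $k$ and $R$.

*Reducing the degree.* Replace each variable by as many copies as it has occurrences. Call the copies *letters*, and let $V$ be their number. Sample $J=\lceil\eta^{-2}V\log V\rceil$ tuples of letters independently, each by choosing a random original tuple and a random copy of each of its variables.

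For a fixed order of the letters, the expected satisfied fraction is an average of fractions achieved by orders of the original variables. Every order of the original variables is also realized by keeping copies adjacent. Hoeffding's inequality and a union bound over the $V!$ orders show that, with high probability, the new value is at least $1-2\eta$ in the first case and at most $3/k!$ in the second. Each letter occurs in a sampled tuple with probability $k/V$. By Chernoff's bound, with high probability no letter occurs in more than $2kJ/V$ tuples.

*The search instance.* Put
$$N=n_1=\lfloor e^{M^k/8}\rfloor,\quad n_{j+1}=\lceil Ne^{-M^j/8}\rceil\ \ (1\le j\le k),\quad U=\lceil J/V\rceil M^k,\quad B=VU.$$
Note that $n_{k+1}=1$. Each tuple receives its own *cluster* of $N$ cells, so $n=JN$. There are two kinds of sensor states.

- A state of letter $v$ selects, for every tuple containing $v$ in some position $j$, a set of $n_j$ cells of that tuple's cluster. It sees them with visibility $M^j/U$, and we say that it sees them at *level* $j$. Every combination of selections is available.
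- For each cell there is a state that sees only that cell, with visibility 1. This is level $k+1$.

There are at most $V2^{2NkJ/V}+n$ states, which is polynomial in $V$.

*The yes case.* Sweep repeatedly through the letters in a best order, spending $U$ fixations on each, and use the likelihood criterion.

Each cluster makes a sequence of attempts, and each attempt has $k$ stages. Stage $j$ starts with $n_j$ candidates and takes place when the sweep next reaches the tuple's $j$th letter. It selects these candidates, gives each exposure $M^j$, and keeps the $n_{j+1}$ with the largest increments. Clusters that are waiting for another letter make arbitrary selections. After stage $k$, the sweep pauses to visit the one remaining candidate, and the cluster starts a new attempt.

The target is dropped at stage $j$ only if its increment is below $M^j/4$, or at least $n_{j+1}$ other cells reach that value. The first event has probability at most $e^{-M/32}$. By Markov's inequality, the second has probability at most $Ne^{-M^j/4}/n_{j+1}\le e^{-M/8}$. Hence each attempt of the target's cluster, whatever the past, leads to an unending visit to the target with probability bounded below by an absolute constant.

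A satisfied tuple makes one attempt per sweep, and every tuple makes at least one per $k$ sweeps. The expected number of sweeps is therefore $O(1+2\eta k)=O(1)$. Apart from visits to the target, each sweep has conditional expected length $VU+O(J)=O(B)$. Visits to the target before it is flagged take $O(\log n)=O(B)$ fixations in expectation. Thus $\mathrm{OPT}\le C_0B$.

*The no case.* Fix a policy of $RB$ fixations. We first record a property of every fixation sequence of this length.

Call a cluster *busy* if its $k$ letters together receive more than $100kRU$ fixations. By the degree bound, at most a $1/50$ fraction of the clusters are busy.

Mark every $(U/32)$th fixation of each letter. Call a cluster *threaded* if its letters have marks that occur in the order of its tuple. Choose one mark per letter uniformly at random, and order the letters by these marks, placing letters without marks last. A cluster that is not busy has at most $3200kR$ marks. If it is threaded, the arithmetic–geometric mean inequality shows that its tuple is satisfied with probability at least $(3200R)^{-k}$. Such clusters therefore form a fraction at most $3(3200R)^k/k!\le1/50$. Altogether,
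$$\text{at most a }1/25\text{ fraction of the clusters are busy or threaded.}\tag{3}$$

Put $y_0=0$ and $y_j=M^j/16$ for $1\le j\le k$. Exposure received at level $j+1$ is *premature* if the cell's exposure before that fixation is less than $y_j$.

Except with probability $e^{-5}$, we have $X_\theta(y)\le y+5$ for all $y$. On this event, the target's likelihood ratio before a premature fixation of level $j+1$ is at most $e^{y_j+5}$. Such a fixation sees a fraction $n_{j+1}/N\le3e^{-M^j/8}$ of the cluster. For either kind of state, the fraction of clusters that it sees, multiplied by its largest visibility, is at most $2kM^k/B$. Changing measure to $P_0$ at each step, we find that the target's expected premature exposure on this event is at most
$$RB\cdot\frac{2kM^k}{B}\cdot3e^{5-M/16}.$$
This tends to zero as $M$ grows. So the target's premature exposure exceeds 1 with probability at most $1/50$.

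Let $F_i$ be the event that cell $i$ reaches exposure $y_k$ and that its total premature exposure is at most 1. Premature fixations start below exposure $y_k$, so $F_i\in\mathcal G_i(y_k)$.

Suppose that $F_i$ occurs and that the cluster of $i$ is not busy. Between first reaching $y_{j-1}$ and first reaching $y_j$, the cell gains at least $y_j-y_{j-1}-1$. Levels above $j$ contribute at most 1 to this gain, since their contribution is premature. Levels below $j$ contribute at most $100kRM^{j-1}$. For large $M$, level $j$ must contribute at least $y_j/2$. This takes at least $U/32$ fixations of the $j$th letter, one of which is marked. Hence the cluster is threaded.

Under $P_0$, the average of $e^{X_i(y_k)}$ over a cluster has mean 1 and variance at most $e^{y_k}/N$. By Lemma 1 and (3),
$$P(F_\theta)=\mathbb E_0\,\frac1n\sum_ie^{X_i(y_k)}\mathbf 1_{F_i}\le\frac1{25}+\sqrt{e^{y_k}/N}.$$

Finally, let $q_i$ be the $P_0$-probability that cell $i$ is flagged, or that it is named. In both cases $\sum_iq_i\le1$. By (1), the probability of succeeding with target exposure at most $y_k$ is at most
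$$\frac1n\sum_i\sqrt{e^{y_k}q_i}\le\sqrt{e^{y_k}/n}.$$
The total success probability is at most $1/50+1/25+2\sqrt{e^{y_k}/N}$, which is below $1/10$ for large $M$. ∎

## 5 Discussion

### 5.1 What Should a One-Step Observer Maximize?

Theorems 1 and 3 show that the choice of one-step objective can matter much more than the length of the planning horizon. Multiplying all the visibilities of one cell by a constant changes the log-optimal objective only by an additive term. For a given posterior, a region therefore gains no priority merely by being easy to see.

When the fields of view are disjoint, the maximizer is explicit: look at each field with probability equal to its posterior mass. In that case Theorem 1 says that probability matching is within a factor $O(S)$ of optimal. When fields overlap, the rule favours states that serve several plausible locations at once.

### 5.2 Scope of the Results

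The results assume one stationary target, known visibilities, and Gaussian noise that is independent across cells and fixations. They do not account for the cost of moving between viewpoints. The factor $S$ can be taken to be 1 if the observer may divide fixations into sufficiently short glimpses.

Our constants are large and have not been optimized. Theorem 4 conditionally excludes an absolute constant, but it does not show that the triple logarithm is the exact rate. That question remains open.

## 6 Conclusions

We have compared a one-step gaze rule with unrestricted adaptive search in the Gaussian response model. When detectability per fixation is bounded, maximizing expected log visibility loses at most a factor that is triply logarithmic in the overlap of the fields of view, for every prior and every scene size. The customary one-step rules can lose unbounded factors even when no fields overlap. Under the stated complexity assumptions, some unbounded loss is unavoidable for every efficient observer.

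## Appendix A: Proofs of Theorems 1 and 2

### A.1 Overview

Fix $\gamma\in(0,1/10]$ and put $D=4+8\log(1/\gamma)$. The symbol $C_\gamma$ denotes constants that depend only on $\gamma$.

Condition on the searcher's history up to some time, and on the target not having been flagged. Discard the flagged cells, and let $\pi$ be the current posterior. If $L_i$ is the current likelihood ratio of cell $i$, define its *deficit* by
$$\ell_i=\max(1,\ h_i-\log L_i).$$
In Sects. A.1–A.3 we restart the clock, the exposures and the tapes at zero, and write $P=\sum_i\pi_iP_i$. Cell $i$ is then flagged at the latest when $X_i(\tau_i(t))\ge\ell_i$.

**Proposition 1** Let $G$ be a set of cells. Suppose that a *reference policy* of $B$ fixations has final exposures $\tau_i^*$ satisfying
$$P_i(\tau_i^*\ge D\ell_i)\ge1-\gamma\qquad\text{for all }i\in G.\tag{4}$$
Then the probability that $\theta\in G$ and the log-optimal searcher has not flagged $\theta$ after $C_\gamma SKB$ further fixations is at most $5\gamma$.

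For the proof, we run the reference policy on the same tapes as the searcher, with independent seeds. The searcher does not observe this run.

### A.2 Comparing Exposure Rates

Call a nonnegative vector $v$ *feasible* if some distribution $x$ on states satisfies $v_i\le\sum_ax_as_{ai}$ for all $i$. The vector $\tau^*/B$ is feasible in every outcome. The next lemma shows that we may compare the searcher with this adaptive allocation, provided that we truncate it at the searcher's own exposures.

**Lemma 2** Let $v$ be either a fixed feasible vector or the random vector $v_i=\min(\tau_i(t),\tau_i^*)/B$. Then
$$\mathbb E\Big[\mathbf 1\{\theta\text{ unflagged at }t\}\frac{v_\theta}{r_\theta(t)}\Big]\le1.$$

*Proof* Let $H_i=v_i/r_i(t)$ if $i$ is unflagged at time $t$, and let $H_i=0$ otherwise. The exposure $\tau_i(t)$ takes finitely many values. For each such value $y$, the variable $H_i\mathbf 1\{\tau_i(t)=y\}$ is $\mathcal G_i(y)$-measurable, by Lemma 1 applied to both runs. Hence $\mathbb E_iH_i=\mathbb E_0[L_i(t)H_i]$.

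Let $W$ be the sum of $\pi_iL_i(t)$ over the unflagged cells. Then
$$\mathbb EH_\theta=\mathbb E_0\Big[W\sum_i\pi_i(t)\frac{v_i}{r_i(t)}\Big].$$
Since $v$ is feasible in every outcome, (2) bounds the inner sum by 1. Also $\mathbb E_0W\le1$. ∎

We next treat the regime of parallel inspection. Put
$$M=10/\gamma,\qquad m=\log(10\Delta),\qquad\Lambda=\log(Mm),$$
$$b_i=\max\Big(0,\ \log\frac1{\pi_i\sigma_iB}\Big),\qquad u_i=\min(\ell_i,\ b_i-\Lambda).$$
Informally, $b_i$ is the evidence that cell $i$ needs before it attracts enough fixations by itself. Call $i\in G$ *slow* if $u_i\ge1$ and $r_i(0)<u_i/(MB)$.

**Lemma 3** The slow cells have total $\pi$-mass at most $\gamma$.

*Proof* All sums in this proof range over slow cells. Set $\lambda_i=MB\pi_i/u_i$. Then $\lambda_i<\pi_i/r_i(0)$, so (2) gives $\sum_i\lambda_is_{ai}\le1$ for every $a$.

Define
$$\xi_i=e^{X_i(u_i)}\mathbf 1\{X_i(u_i)\le u_i\}.$$
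These variables are independent, and $\xi_i$ has mean at most 1 when $i$ is not the target. A slow cell has $b_i>0$, so $\pi_i\sigma_iB=e^{-b_i}$. Therefore
$$\lambda_i\xi_is_{ai}\le Me^{u_i-b_i}\le Me^{-\Lambda}=1/m.$$

The *load* of state $a$ is $\sum_j\lambda_j\xi_js_{aj}$. Call $i$ *safe* if every state that sees $i$ has load at most 5.

Under $P_i$, the variables $m\lambda_j\xi_js_{aj}$ with $j\ne i$ are independent, lie in $[0,1]$, and have total mean at most $m$. By Chernoff's bound, their sum exceeds $4m$ with probability at most $e^{(e-1)m-4m}\le e^{-2m}$. Cell $i$ itself adds at most 1 to a load. Thus
$$P_i(i\text{ is not safe})\le\Delta e^{-2m}\le1/100.$$

For every state $a$, the safe cells contribute at most 5 to its load, because either the whole load is at most 5 or $a$ sees no safe cell. Summing over the reference fixations gives, in every outcome,
$$\sum_{i\text{ safe}}\lambda_i\xi_i\tau_i^*\le5B.$$
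Now use $\tau_i^*\ge u_i\mathbf 1\{\tau_i^*\ge u_i\}$ and take expectations under $P_0$. The events concerning cell $i$ all lie in $\mathcal G_i(u_i)$, so Lemma 1 gives
$$\sum_i\lambda_iu_i\,P_i\big(X_i(u_i)\le u_i,\ i\text{ safe},\ \tau_i^*\ge u_i\big)\le5B.$$
Since $u_i\ge1$, the first of the three events has probability at least $0.69$. Since $u_i\le\ell_i$, the third has probability at least $0.9$ by (4). Their intersection with the second has probability at least $1/2$. As $\lambda_iu_i=MB\pi_i$, the slow mass is at most $10/M=\gamma$. ∎

### A.3 Proof of Proposition 1

For $i\in G$, define a comparison rate at exposure $y$ by
$$\rho_i(y)=r_i(0)+\frac{1+y}{B}+\sigma_i\min(1,\ \pi_ie^{y/4}).$$
The three terms correspond to the three regimes of Sect. 2. The function $\rho_i$ is increasing, and $\rho_i(y+1)\le2\rho_i(y)$.

*Step 1: the time needed at the comparison rate.* We claim that every $i\in G$ that is not slow satisfies
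$$\int_0^{D\ell_i+1}\frac{dy}{\rho_i(y)}\le C_\gamma KB.\tag{5}$$

For $y\ge4b_i$ we have
$$\frac1{\rho_i(y)}\le\frac1{\sigma_i}+Be^{-(y-4b_i)/4}.$$
By (4), $\sigma_iB\ge D\ell_i\geq1$. This range therefore contributes at most $6B$.

The remaining range ends at $\min(4b_i,D\ell_i+1)$, which is at most $(D+1)(u_i+\Lambda)$. There are two cases.

- If $u_i\ge\Lambda$, then $u_i\geq 1$, and so $r_i(0)\ge u_i/(MB)$. The range contributes at most $2(D+1)MB$.
- If $u_i<\Lambda$, we use $\rho_i(y)\ge(1+y)/B$. The range contributes at most $B\log(1+2(D+1)\Lambda)\le C_\gamma KB$.

This proves (5).

*Step 2: the searcher keeps up with the comparison rate.* Let $A_t$ be the event that $\theta\in G$, that $\theta$ is unflagged at time $t$, and that the following four conditions hold:

1. $\theta$ is not slow.
2. $\tau_\theta^*\ge D\ell_\theta$.
3. $X_\theta(y)\ge y/4-2\log(1/\gamma)$ for all $y\ge0$.
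4. $\sum_{j\ne\theta}\pi_jL_j(t')\le1/\gamma$ for all $t'\le t$.

For each condition, the probability that $\theta\in G$ and the condition fails is at most $\gamma$. For the first two, this follows from Lemma 3 and (4). For the third, a Brownian motion with drift $1/4$ reaches $-z$ with probability $e^{-z/2}$. For the fourth, given $\theta$, the sum is a nonnegative martingale that starts at a value of at most 1. The events $A_t$ decrease with $t$. It suffices to prove that $P(A_N)\le\gamma$ for $N\geq C_\gamma SKB$.

Write $y_t=\tau_\theta(t)$. On $A_t$, condition 3 forces $y_t<D\ell_\theta$, since otherwise the target would have been flagged. By condition 2, $y_t\le\tau_\theta^*$. We bound the terms of $\rho_\theta(y_t)/r_\theta(t)$ on $A_t$ in turn.

- The vector $r(0)$ is fixed and feasible. By Lemma 2, it contributes at most 1 in expectation.
- By (1) and (4), $P_0(\tau_i^*\ge1)\ge0.81/e>1/4$ for $i\in G$. The fixed feasible vector $\mathbb E_0\tau^*/B$ is thus at least $1/(4B)$ on $G$. By Lemma 2, the term $1/B$ contributes at most 4.
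- We have $y_t/B=\min(y_t,\tau_\theta^*)/B$. By Lemma 2, this term contributes at most 1.
- Inequality (2) gives $r_\theta(t)\ge\sigma_\theta\pi_\theta(t)$. Conditions 3 and 4 give $\pi_\theta(t)\ge(\gamma^3/2)\min(1,\pi_\theta e^{y_t/4})$. The last term is therefore at most $2/\gamma^3$.

Consequently,
$$\mathbb E\Big[\mathbf 1_{A_t}\frac{\rho_\theta(y_t)}{r_\theta(t)}\Big]\le C_\gamma.\tag{6}$$

*Step 3: accumulating progress.* Define
$$\Phi_t=\int_0^{\min(y_t,\,D\ell_\theta+1)}\frac{dy}{\rho_\theta(y)}$$
if $\theta$ lies in $G$ and is not slow, and $\Phi_t=0$ otherwise. This process is nondecreasing, and by (5) it is at most $C_\gamma KB$.

On $A_t$, a fixation in state $a$ increases $\Phi_t$ by at least
$$\frac{\min(s_{a\theta},1)}{2\rho_\theta(y_t)}\ge\frac{s_{a\theta}}{2S\rho_\theta(y_t)}.$$
Condition on $\theta$, all the tapes, the reference seeds, and the searcher's first $t$ seeds. This determines $A_t$. The next state is a fresh random draw, so $s_{a\theta}$ has conditional mean $r_\theta(t)$. Summing over time gives
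$$\sum_{t<N}\mathbb E\Big[\mathbf 1_{A_t}\frac{r_\theta(t)}{\rho_\theta(y_t)}\Big]\le C_\gamma SKB.\tag{7}$$
By the Cauchy–Schwarz inequality, $P(A_t)^2$ is at most the product of the expectation in (6) and the corresponding term of (7). Hence $NP(A_N)^2\le C_\gamma SKB$, which proves the proposition. ∎

### A.4 Proof of Theorem 1

Take $\gamma=1/40$. Fix an admissible procedure with search time $T^*$ of finite mean, and let $t_i=\mathbb E_iT^*\ge1$.

Run this procedure for a fixed number of steps that is at least $10t_i$. It flags $i$ with probability at least $0.9$ under $P_i$, and at most $\alpha_i$ under $P_0$. By Lemma 1 with $y=h_i/2$,
$$P_i(\text{the run gives cell }i\text{ exposure above }h_i/2)\ge0.9-\alpha_i^{1/4}\ge1/20.\tag{8}$$

Let $w$ be a large absolute integer constant. For $k\ge0$, the *$k$th reference policy* performs, for each $j=0,\dots,k$, a total of $w2^j$ independent runs of the procedure, each of length $4^{k-j}$. We pad it to length $B_k=2w4^k$.

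Given deficits $\ell_i$, put $z_i=\max(1,\ell_i/h_i)$ and
$$G_k=\{i:40t_iz_i^2\le4^k\}.$$
For $i\in G_k$, choose $j$ with $z_i\le2^j<2z_i$. Then $4^{k-j}\ge10t_i$, and in particular $j\le k$. By (8) and Chernoff's bound, with $P_i$-probability at least $1-e^{-w/160}$, at least $w2^j/40$ of these runs give exposure above $h_i/2$. The total exposure is then at least $w\ell_i/80$. For a suitable $w$, condition (4) therefore holds for $G_k$.

Now divide the searcher's actual run into consecutive epochs $k=0,1,\dots$ of lengths $\lceil C_\gamma SK\rceil B_k$. The epochs are used only in the analysis. Let $q_k$ be the probability that the target is unflagged when epoch $k$ starts.

On the original tape, $Z=-\inf_yX_\theta(y)$ is exponential with mean 1 and is independent of $\theta$. Since $h_\theta\ge\log2$, we have $z_\theta\le2(1+Z)$ at the start of every epoch. Put $Y=160t_\theta(1+Z)^2$, so that $\mathbb EY=800\,\mathbb ET^*$. An unflagged target lies outside $G_k$ only if $Y>4^k$. Applying Proposition 1 conditionally at the start of epoch $k$ gives
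$$q_{k+1}\le\frac{q_k}8+P(Y>4^k).$$
We have $\sum_k4^kP(Y>4^k)\le\frac43\mathbb EY$. Hence every partial sum $Q$ of $\sum_k4^kq_k$ satisfies
$$Q\le1+\frac Q2+\frac{16}3\,\mathbb EY.$$
It follows that $\sum_k4^kq_k=O(\mathbb ET^*)$, and so
$$\mathbb ET\le\sum_k\lceil C_\gamma SK\rceil B_kq_k=O(SK\,\mathbb ET^*).$$
Taking the infimum over admissible procedures completes the proof. ∎

### A.5 Proof of Theorem 2

Let $\beta_i$ and $q_i$ be the probabilities that the given policy names cell $i$ under $P_i$ and $P_0$, respectively. Put
$$G=\{i:\beta_i\ge\gamma,\ q_i\le p_i/\gamma\}.$$
Since $\sum_ip_i\beta_i=\beta$ and $\sum_iq_i\le1$, we have $p(G)\ge\beta-2\gamma$.

For $i\in G$, let $y_i=\frac12\log(1/p_i)$. The bound $p_i\le\gamma^{10}$ gives $q_i\le p_i^{9/10}$. By Lemma 1, one run gives cell $i$ exposure above $y_i$ with $P_i$-probability at least
$$\gamma-p_i^{1/5}\ge\gamma/2.$$
The searcher's initial deficit is $\ell_i=\log(1/(\gamma p_i))\le3y_i$. A number of independent repetitions depending only on $\gamma$ therefore forms a reference policy that satisfies (4).

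By Proposition 1, the searcher flags the target within $C_\gamma SKB$ fixations with probability at least $p(G)-5\gamma$. It flags some other cell with probability at most $\sum_i\alpha_i=\gamma$. The success probability is thus at least $\beta-8\gamma$. ∎

## Appendix B: The Effects of the Customary Rules on Search Time

We prove Theorem 3. Each construction has a *crowd* of $m$ cells that is seen by one state, and $k$ *isolated* cells, each seen with visibility 1 by its own state. Thus $\Delta=1$. We let $m\to\infty$ and write $h=\log(100n)$. Failures of greedy rules in other hypothesis testing models were shown by Golovin et al. (2010) and Chen et al. (2017).

*The ideal searcher.* Give the crowd visibility 1. Give each crowd cell unnormalized prior weight 1, and each isolated cell weight $R=\exp\sqrt{2\log(2m)}$. Let $k=\lfloor\sqrt{m/R}\rfloor$.

Consider the procedure that alternates crowd fixations with a round robin over the isolated cells. Its expected search time is $O(h)(1+k^2R/m)=O(\log n)$.

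The ideal searcher maximizes the $P_0$-expectation of the largest weight after the next fixation. Suppose that the crowd and at least two isolated cells have not yet been fixated. Let $w\ge R$ be the largest current weight among unflagged cells, and let $Y\sim N(-1/2,1)$. Fixating a fresh isolated cell raises the objective by $\mathbb E(Re^Y-w)_+$. Fixating the crowd raises it by at most $m\,\mathbb E(e^Y-w)_+$.

The standard Gaussian tail satisfies $\bar\Phi(x+d)\le e^{-d^2/2}\bar\Phi(x)$ for $x,d\ge0$. Hence
$$P(e^Y>v)\le\frac1{2m}P(Re^Y>v)\qquad\text{for all }v\ge R.$$
Integrating over $v\ge w$ shows that the gain from the crowd is at most half the gain from a fresh isolated cell. The ideal searcher therefore makes at least $k-1$ fixations before it looks at the crowd. The crowd contains the target with probability $1-o(1)$, so $\mathbb ET\ge n^{1/2-o(1)}$.

*The entropy-based rules.* Let $k=\lceil\log m\rceil$ and $q=k^{-1/2}$. Give the crowd total prior mass $q$, spread uniformly, and visibility $s=8q$. Give each isolated cell prior $(1-q)/k$.

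Consider the procedure that interleaves crowd fixations with cyclic visits to the isolated cells, in the sense of Sect. 3.3. Its expected search time is $O(k+h)+q\,O(h/s)=O(k)$.

Suppose now that the target is isolated, and consider a run of fixations on the crowd alone. The average likelihood ratio of the crowd is a martingale, with variance at most $e^y/m$ at exposure $y$. By Doob's inequality, with probability $1-o(1)$ it stays in $[0.9,1.1]$ for all $y\le\frac12\log m$. With probability at least $0.99$, no crowd cell is flagged. On these events, the crowd's posterior mass $Q$ stays in $[0.8q,1.2q]$, and each isolated cell has posterior at most $1.1/k$.

Entropy limit minimization then prefers the crowd, because $Qs\ge6.4/k$.

The mutual information of state $a$ equals $\frac12\sum_i\pi_is_{ai}$ minus the relative entropy of the next response under the posterior with respect to its law under $P_0$. For an isolated cell, the information is thus at most $0.55/k$. For the crowd, the relative entropy is at most the $\chi^2$-divergence, which is $(e^s-1)\sum_{i\in\text{crowd}}\pi_i^2\le(e^s-1)Q^2$. For large $m$, the information is then at least $Qs/4\ge1.6/k$. Information maximization therefore also prefers the crowd.

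With probability bounded away from zero, both rules spend at least $\lfloor(\log m)/(2s)\rfloor=\Omega(k^{3/2})$ fixations on the crowd while the target is elsewhere. Their ratio to OPT is $\Omega(\sqrt k)=\Omega(\sqrt{\log n})$. ∎
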